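# The H^∞ Norm of a Single Neuron

Claude

*Autonomous unpublished manuscript*

*Abstract*—The LMS algorithm and its $p$-norm generalization filter a linear system with energy gain one, with bounds that depend on neither the dimension nor the number of trials. For a system followed by a nonlinear transfer function, such bounds are known when the square loss is replaced by the matching loss. We keep the square loss and determine the best gain of any filter for a broad class of monotone transfer functions. It depends only on the corners of the function: a corner with slopes $a$ and $b$ costs exactly $(a+b)/(2\sqrt{ab})$. Thus the logistic sigmoid admits gain one, although the usual update has infinite gain for it, while the rectifier and the hard clipper admit no finite gain. For the leaky rectifier and the Euclidean norm we also find the exact tradeoff between the gain and the penalty on the target, and show that the usual update attains all of it.

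*Index Terms*—Adaptive filtering, generalized linear models, H^∞ optimality, martingales, online learning.

## I. INTRODUCTION

Consider a linear system followed by a known transfer function $h$:

$$y_t=h(\boldsymbol u\cdot\boldsymbol x_t)+v_t. \tag{1}$$

The target $\boldsymbol u\in\mathbf R^n$ and the noise $v_t$ are unknown and arbitrary. In trial $t$ a filter sees the input $\boldsymbol x_t$, gives an estimate $\hat y_t$ of the clean signal $h(\boldsymbol u\cdot\boldsymbol x_t)$, and then sees $y_t$. Any rule that determines $\hat y_t$ from the data seen so far counts as a filter.

Fix $2\le p<\infty$ and let $1/p+1/q=1$. For $\gamma>0$ and $C\ge0$, call the pair $(\gamma,C)$ *achievable* if for every $n$ and $X>0$ some filter satisfies

$$\sum_{t=1}^T\big(h(\boldsymbol u\cdot\boldsymbol x_t)-\hat y_t\big)^2\le\gamma^2\sum_{t=1}^T\big(h(\boldsymbol u\cdot\boldsymbol x_t)-y_t\big)^2+CX^2\|\boldsymbol u\|_q^2 \tag{2}$$

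for all $T$, all $\boldsymbol u$, and all data with $\|\boldsymbol x_t\|_p\le X$. A gain $\gamma$ is achievable if $(\gamma,C)$ is achievable for some $C$. The infimum $\gamma^*(h)$ of the achievable gains is the optimal dimension-free H^∞ norm for (1).

For the identity function, $\gamma^*=1$. Hassibi *et al.* [2] proved this for $p=2$ using LMS, and Kivinen *et al.* [1] showed that the $p$-norm algorithm achieves $(1,p-1)$. For nonlinear $h$, the square loss can have exponentially many local minima [3], and for this reason [1, Section VI] changes to the matching loss of [3], [4]. The resulting bound no longer compares the energy of the error with that of the noise. Since local minima are only a computational obstacle, we ask which gains are possible in (2) itself.

We answer this for *regular* transfer functions. These are the continuous, nondecreasing, nonconstant $h$ with the following two properties.

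- Finitely many points divide $\mathbf R$ into open intervals, on each of which $h'$ exists and is bounded and Lipschitz.
- For some $a_\infty$ and $b_\infty$, the function $h(z)-a_\infty z$ is bounded on $z\le0$, and $h(z)-b_\infty z$ is bounded on $z\ge0$.

The *slope pairs* of $h$ are $(h'(c-),h'(c+))$ for $c\in\mathbf R$, together with the pair at infinity $(a_\infty,b_\infty)$. A slope pair $(a,b)$ with $a\ne b$ is a *corner*. Our main result is that gain one is achievable if there are no corners, and that otherwise

$$\gamma^*(h)=\max_{\text{corners }(a,b)}\frac{a+b}{2\sqrt{ab}} \tag{3}$$

and the infimum is not attained. The answer is the same for every $p$.

| Transfer function | $\gamma^*$ |
|---|---|
| logistic sigmoid, $\tanh$, $\arctan$ | $1$ |
| leaky rectifier $\max(az,bz)$, $0<a<b$ | $(a+b)/(2\sqrt{ab})$ |
| rectifier, hard clipper, $\ln(1+e^z)$ | $\infty$ |

The closest earlier result in filtering is that backpropagation is *locally* H^∞ optimal [5]. The robustness of perceptron-type updates has also been studied by small gain arguments [6]. Our bounds are global, and our lower bounds apply to all filters.

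In machine learning, the noise-free case follows from the perceptron-type argument of [7]. Doron-Arad *et al.* [8] give such a bound for one rectifier and a lower bound logarithmic in $n$ for networks of rectifiers. They ask for extensions of their framework to noisy data. By (3), the bound for one rectifier has no dimension-free extension of the form (2), whatever constant multiplies the noise.

General bounds based on sequential complexities [9] lose powers of $\log T$ when a class is composed with $h$. Block *et al.* [10] remove this loss when the fat-shattering dimension at scale $\delta$ is $O(\delta^{-r})$ with $r<2$, but linear functions in unbounded dimension have $r=2$. We know of no earlier bound (2) with $\gamma=1$ for the logistic sigmoid.

Section II analyzes the explicit update of [1] under square loss. Section III gives the lower bounds. Section IV proves a martingale inequality for smooth functions, and Section V uses it to establish (3). Section VI carries the results over to prediction, and Section VII concludes. Throughout, we write

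$$\rho=1-1/\gamma^2 .$$

## II. THE EXPLICIT UPDATE BOUND

Let $F(\boldsymbol w)=\frac12\|\boldsymbol w\|_q^2$ and $\boldsymbol f=\nabla F$, with Bregman divergence $\Delta(\boldsymbol u,\boldsymbol w)=F(\boldsymbol u)-F(\boldsymbol w)-(\boldsymbol u-\boldsymbol w)\cdot\boldsymbol f(\boldsymbol w)$. The *explicit update* starts from $\boldsymbol w_0=\boldsymbol 0$ and sets

$$\hat y_t=h(\boldsymbol w_{t-1}\cdot\boldsymbol x_t),\qquad \boldsymbol w_t=\boldsymbol f^{-1}\big(\boldsymbol f(\boldsymbol w_{t-1})+\eta e_t\boldsymbol x_t\big),$$

where $e_t=y_t-\hat y_t$. By [1, (11) and (15)], its progress $d_t=\Delta(\boldsymbol u,\boldsymbol w_{t-1})-\Delta(\boldsymbol u,\boldsymbol w_t)$ satisfies

$$d_t\ge\eta e_t(\boldsymbol u-\boldsymbol w_{t-1})\cdot\boldsymbol x_t-\tfrac12(p-1)\eta^2X^2e_t^2. \tag{4}$$

Our first bound combines (4) with a sector condition of the kind familiar from the circle criterion [11].

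*Theorem 1:* Assume that all difference quotients of $h$ lie in $[a,b]$, where $0<a<b$. Let

$$\theta=\frac{b-a}{a+b},\qquad k=\frac{2ab}{a+b}. \tag{5}$$

If $\rho>\theta^2$, then the explicit update with $\eta=(1-\theta^2/\rho)/(k(p-1)X^2)$ satisfies (2) with

$$C=(p-1)k^2\,\frac{\gamma^2-1}{\rho-\theta^2}.$$

*Proof:* Write $s_t=h(\boldsymbol u\cdot\boldsymbol x_t)-\hat y_t$ and $r_t=s_t-e_t=h(\boldsymbol u\cdot\boldsymbol x_t)-y_t$. Since $k/b=1-\theta$ and $k/a=1+\theta$, we have $k(\boldsymbol u-\boldsymbol w_{t-1})\cdot\boldsymbol x_t=(1+\omega_t)s_t$ for some $|\omega_t|\le\theta$. Hence (4) gives

$$\frac{2k}{\eta}d_t\ge2e_ts_t-e_t^2+2\omega_te_ts_t+\frac{\theta^2}{\rho}e_t^2\ge2e_ts_t-e_t^2-\rho s_t^2=\frac{s_t^2}{\gamma^2}-r_t^2 .$$

Sum over $t$, and use $\sum_td_t\le\frac12\|\boldsymbol u\|_q^2$ and $\gamma^2\rho=\gamma^2-1$. ∎

The condition $\rho>\theta^2$ is the same as $\gamma>(a+b)/(2\sqrt{ab})$. However, $a$ and $b$ are here the extreme slopes on the whole line, so the theorem says nothing about saturating functions. The next example shows that the algorithm itself is at fault.

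*Example 1:* Let $h$ be the logistic sigmoid, $n=X=1$, $u=0$, and $\eta>0$. Present $m$ trials with $(x,y)=(1,2)$. The noise energy is $9m/4$, and afterwards $w\ge\eta m$. Continue with $m^2$ noise-free trials $(1/m,1/2)$. Each lowers $w$ by at most $\eta/(2m)$, so each has error at least $h(\eta/2)-1/2$. Letting $m\to\infty$ shows that the gain is infinite for every learning rate.

## III. LOWER BOUNDS IN TERMS OF CORNERS

In the linear case, an adversary uses up some of the norm of $\boldsymbol u$ whenever an observation moves the conditional mean of $\boldsymbol u$. Near a corner, an observation can move the mean of $h(\boldsymbol u\cdot\boldsymbol x)$ while leaving that of $\boldsymbol u\cdot\boldsymbol x$ unchanged. Since a corner looks the same at all scales, the same part of the target can be used at arbitrarily many scales. We arrange this by applying Shamir's secret sharing scheme [12] recursively.

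*Theorem 2:* Let $(\gamma,C)$ be achievable for a regular $h$, and let $(a,b)$ be a slope pair of $h$. Define $h_0(z)=az$ for $z\le0$ and $h_0(z)=bz$ for $z\ge0$. Then every random variable $\zeta$ with finitely many values satisfies

$$\big(\mathrm Eh_0(\zeta)\big)^2-(\gamma^2-1)\operatorname{Var}h_0(\zeta)\le C(\mathrm E\zeta)^2. \tag{6}$$

*Proof:* Let $M$ be prime, and let $\zeta$ be a function on $\mathbf Z_M$ with the uniform distribution. Write $\mu=\mathrm E\zeta$ and $\xi=\zeta-\mu$. We show that

$$\Omega:=(1-1/M)\big(\mathrm Eh_0(\zeta)\big)^2-(\gamma^2-1)\operatorname{Var}h_0(\zeta)\le C\mu^2. \tag{7}$$

This gives (6) as $M\to\infty$, on approximating the given probabilities by multiples of $1/M$.

We first choose the scales. Let $c$ be the location of the slope pair, with $c=0$ for the pair at infinity. Put $h_\delta(z)=(h(c+\delta z)-h(c))/\delta$, and let $\Omega(\delta)$ be $\Omega$ with $h_\delta$ in place of $h_0$. Then $\Omega(\delta)\to\Omega$ as $\delta\to0+$ for a finite pair, and as $\delta\to\infty$ for the pair at infinity.

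Fix $\tau>0$. For a positive integer $K$, let

$$\delta_j=\lambda M^{(j-K)/2},\qquad j=1,\dots,K.$$

Take $\lambda$ to be a small positive constant in the finite case, and a large constant times $M^{K/2}$ in the infinite case. Then $\Omega(\delta_j)\ge\Omega-\tau$ for all $j$ and $K$, and $\lambda$ stays bounded away from zero as $K\to\infty$.

Consider the complete $M$-ary tree of height $K$, with leaves at height zero. Draw independently and uniformly from $\mathbf Z_M$ a value $\beta_{\rm root}$, and a slope $\alpha_\nu$ for each internal node $\nu$. Child $i\in\mathbf Z_M$ of $\nu$ receives the value $\beta_{\nu i}=\beta_\nu+i\alpha_\nu$. A leaf $\ell$ in the subtree of this child has

$$\beta_\ell=\beta_\nu+i\alpha_\nu+o_{\nu,\ell},$$

where the offset $o_{\nu,\ell}$ depends only on slopes strictly below $\nu$.

There is one trial for each internal node, in order of increasing height. The target $\boldsymbol u$, and the input $\boldsymbol x^\nu$ for a node $\nu$ of height $j$, are as follows.

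| Coordinate | $\boldsymbol u$ | $\boldsymbol x^\nu$ |
|---|---|---|
| $(\ell,s)$, for a leaf $\ell$ and $s\in\mathbf Z_M$ | $(\lambda/\tau)M^{-K/2}\,\mathbf 1[\beta_\ell=s]$ | $\tau M^{-j/2}\xi(s-o_{\nu,\ell})$ if $\ell$ is below $\nu$, else $0$ |
| internal node $\nu'$ of height $j'$ | $\mu\delta_{j'}\mathbf 1[\alpha_{\nu'}=0]$ | $\mathbf 1[\nu'=\nu]$ |
| bias | $c/\tau$ | $\tau$ |

Each child of $\nu$ has $M^{j-1}$ leaves in its subtree, so the first row contributes

$$\frac{\delta_j}{M}\sum_{i\in\mathbf Z_M}\xi(\beta_\nu+i\alpha_\nu)$$

to the dot product. If $\alpha_\nu\ne0$, the argument runs through all of $\mathbf Z_M$ and the sum vanishes. Therefore

$$\boldsymbol u\cdot\boldsymbol x^\nu=c+\delta_j\mathbf 1[\alpha_\nu=0]\,\zeta(\beta_\nu).$$

Write $Y_\nu=h(\boldsymbol u\cdot\boldsymbol x^\nu)$, and let the observed output be $y_\nu=\mathrm E[Y_\nu\mid\alpha_\nu]$.

When the filter predicts at $\nu$, everything it has seen, including $\boldsymbol x^\nu$, is a function of the slopes of earlier nodes. The pair $(\alpha_\nu,\beta_\nu)$ is uniform and independent of those slopes, because $\beta_\nu$ is uniform given all the slopes. So the expected squared error is at least $\operatorname{Var}Y_\nu$, while the expected squared noise is $\mathrm E\operatorname{Var}(Y_\nu\mid\alpha_\nu)$. The law of total variance gives

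$$\operatorname{Var}Y_\nu-\gamma^2\,\mathrm E\operatorname{Var}(Y_\nu\mid\alpha_\nu)=\delta_j^2\,\Omega(\delta_j)/M.$$

There are $M^{K-j}$ nodes of height $j$, and $M^{K-j}\delta_j^2=\lambda^2$. The norms are

$$\|\boldsymbol x^\nu\|_2^2=X_\tau^2:=1+\tau^2\Big(1+\sum_s\xi(s)^2\Big),\qquad \mathrm E\|\boldsymbol u\|_2^2=\frac{\lambda^2+c^2}{\tau^2}+\frac{K\lambda^2\mu^2}{M}.$$

It remains to pass to the $q$-norm. By Dvoretzky's theorem [13], for large enough $n$ there is a linear map $L$ from our coordinate space into $\mathbf R^n$ with $\|\boldsymbol w\|_2\le\|L\boldsymbol w\|_q\le(1+\tau)\|\boldsymbol w\|_2$ for all $\boldsymbol w$. By the Hahn–Banach theorem, for each $\boldsymbol x$ we can fix an $\boldsymbol x'$ with $\|\boldsymbol x'\|_p\le\|\boldsymbol x\|_2$ and $L\boldsymbol w\cdot\boldsymbol x'=\boldsymbol w\cdot\boldsymbol x$ for all $\boldsymbol w$. Apply (2) to these inputs and the target $L\boldsymbol u$, and take expectations:

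$$\frac{K\lambda^2}{M}(\Omega-\tau)\le C(1+\tau)^2X_\tau^2\left(\frac{\lambda^2+c^2}{\tau^2}+\frac{K\lambda^2\mu^2}{M}\right).$$

Divide by $K\lambda^2/M$, let $K\to\infty$, and then let $\tau\to0$. This proves (7). ∎

*Corollary 1:* If $\gamma$ is achievable for a regular $h$, then $\gamma\ge1$, and every corner $(a,b)$ satisfies $ab>0$ and $\gamma>(a+b)/(2\sqrt{ab})$.

*Proof:* Suppose $a=0<b$. Let $\zeta$ be $1-\pi$ with probability $\pi$, and $-\pi$ otherwise. Then (6) gives $\pi\le(\gamma^2-1)(1-\pi)$, which fails for $\pi$ near 1. If $b=0<a$, use $-\zeta$.

Now take a slope pair with $a,b>0$, and define $\theta\in(-1,1)$ and $k$ by (5). For $m\in[-1,1]$, let $\zeta$ be $1/b$ with probability $(1+m)/2$, and $-1/a$ otherwise. Then $h_0(\zeta)=\pm1$ has mean $m$, and $\mathrm E\zeta=(m-\theta)/k$. Thus (6) becomes

$$\gamma^2(m^2-\rho)\le C(m-\theta)^2/k^2. \tag{8}$$

Taking $m=\theta$ gives $\rho\ge\theta^2$. Since $h$ has a positive derivative somewhere, this shows $\gamma\ge1$. If $\rho=\theta^2>0$, take $m=(1+\epsilon)\theta$ with $\epsilon\to0+$. The left side of (8) is then positive of order $\epsilon$ and the right side is $O(\epsilon^2)$, a contradiction. ∎

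For the leaky rectifier, (8) matches Theorem 1 in both constants. Hence the H^∞ optimality of LMS extends to the explicit update.

*Corollary 2:* Let $p=2$ and $h(z)=\max(az,bz)$, with $0<a<b$. Then $(\gamma,C)$ is achievable if and only if $\rho>\theta^2$ and

$$C\ge\begin{cases}k^2(\gamma^2-1)/(\rho-\theta^2)&\text{if }\rho\le\theta,\\ b^2&\text{if }\rho\ge\theta.\end{cases}$$

Every achievable pair is achieved by the explicit update.

*Proof:* For necessity, use Corollary 1 and substitute $m=\min(\rho/\theta,1)$ in (8). Theorem 1 gives sufficiency for $\rho\le\theta$. At $\rho=\theta$ its constant is $b^2$, and increasing $\gamma$ only weakens (2). ∎

The endpoint $\rho=\theta$ has $\eta=1/(bX^2)$, the learning rate prescribed in [1, Theorem 7]. Smaller rates trace out the rest of the optimal curve.

## IV. SMOOTH TRANSFER FUNCTIONS

We obtain the remaining upper bounds by analyzing random adversaries and then applying the minimax theorem.

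A *random system* consists of a finite probability space, a random target $\boldsymbol u$, a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$, and $\mathcal F_{t-1}$-measurable inputs $\boldsymbol x_t$ with $\|\boldsymbol x_t\|_p\le X$. Write

$$z_t=\boldsymbol u\cdot\boldsymbol x_t,\qquad B^2=(p-1)X^2\,\mathrm E\|\boldsymbol u\|_q^2 .$$

Define a seminorm on functions $\varphi:\mathbf R\to\mathbf R$ by

$$N(\varphi)^2=\sum_t\mathrm E\big(\mathrm E[\varphi(z_t)\mid\mathcal F_t]-\mathrm E[\varphi(z_t)\mid\mathcal F_{t-1}]\big)^2 .$$

The following standard fact shows in particular that $N(\mathrm{id})\le B$.

*Lemma 1:* Let $\mathcal A_1\subseteq\mathcal A_1'\subseteq\mathcal A_2\subseteq\mathcal A_2'\subseteq\cdots$ be $\sigma$-algebras such that $\boldsymbol x_t$ is $\mathcal A_t$-measurable. Then

$$\sum_t\mathrm E\big(\mathrm E[z_t\mid\mathcal A_t']-\mathrm E[z_t\mid\mathcal A_t]\big)^2\le B^2.$$

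*Proof:* Let $\bar{\boldsymbol u}_i$ be the successive conditional means of $\boldsymbol u$ along the chain. We use the strong convexity bound $\|\boldsymbol w'-\boldsymbol w\|_q^2\le2(p-1)\Delta(\boldsymbol w',\boldsymbol w)$ [14]. The terms $\mathrm E\Delta(\bar{\boldsymbol u}_i,\bar{\boldsymbol u}_{i-1})=\mathrm EF(\bar{\boldsymbol u}_i)-\mathrm EF(\bar{\boldsymbol u}_{i-1})$ sum to at most $\mathrm EF(\boldsymbol u)$. Hölder's inequality finishes the proof. ∎

The next lemma says that $z_t$ can be made predictable to accuracy $\delta$, in every trial, with an amount of side information that does not depend on $T$. It is a probabilistic counterpart of the fractional covers of [10], and is proved in Appendix I. Let $H$ denote entropy in nats, and let

$$\Gamma(d)=\int_0^{|d|}\min(s,3)\,ds .$$

Note that $\Gamma(d)\le\min(d^2/2,\,3|d|)$ and that $\Gamma^2$ is convex.

*Lemma 2:* In a random system, let $\varepsilon_t\in\{-1,1\}$ be $\mathcal F_t$-measurable, and let $0<\delta\le1$. There is a filtration $\mathcal G_t\supseteq\mathcal F_t$ such that $m_t=\mathrm E[z_t\mid\mathcal G_{t-1}]$ satisfies

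$$\mathrm E[(z_t-m_t)^2\mid\mathcal G_{t-1}]\le2\delta^2,\qquad \mathrm E[\Gamma(z_t-m_t)^2\mid\mathcal G_{t-1}]\le\delta^4, \tag{9}$$

and

$$\sum_t\big(H(\varepsilon_t\mid\mathcal F_{t-1})-H(\varepsilon_t\mid\mathcal G_{t-1})\big)\le(7+\ln\delta^{-2})\,B^2/\delta^2. \tag{10}$$

Ordinary chaining multiplies the accuracy $\delta$ by the square root of (10), and the sum over dyadic scales diverges. We chain the tangent lines of $\varphi$ instead. Lemma 1 handles their linear parts, so the side information is needed only for remainders of size $\delta^2$.

*Theorem 3:* If $|\varphi|\le A_0$ and $\varphi'$ is $A_2$-Lipschitz, then every random system satisfies $N(\varphi)\le32\sqrt{2A_0A_2}\,B$.

*Proof:* If $A_0A_2=0$, then $\varphi$ is constant. Otherwise we may assume $A_0=A_2=1$, by rescaling $\boldsymbol u$ and the values of $\varphi$. Then $|\varphi(z+1)-\varphi(z-1)-2\varphi'(z)|\le1$, so $|\varphi'|\le3/2$. Consequently

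$$|\varphi(z')-\varphi(z)-\varphi'(z)(z'-z)|\le\Gamma(z'-z). \tag{11}$$

We first symmetrize, using the tangent sequence device of decoupling theory [15]. Let $W_t$ be the atom of $\mathcal F_t$ that contains the sample point, and write

$$D_t(W_t)=\mathrm E[\varphi(z_t)\mid\mathcal F_t]-\mathrm E[\varphi(z_t)\mid\mathcal F_{t-1}].$$

Given the sample point, draw for each $t$ an atom $W_t'$ from the conditional law of $W_t$ given $\mathcal F_{t-1}$, and a fair sign $\varepsilon_t$, all independently. Let $P_t$ be the ordered pair $(W_t,W_t')$ if $\varepsilon_t=1$, and $(W_t',W_t)$ otherwise. Put

$$\tilde{\mathcal F}_{t-1}=\sigma(\mathcal F_{t-1},P_1,\dots,P_t,\varepsilon_1,\dots,\varepsilon_{t-1}),$$

and let $\tilde{\mathcal F}_T$ contain all events. This is again a random system, with the same $B$.

Given $\mathcal F_{t-1}$ and the earlier draws, $W_t$ and $W_t'$ are independent and identically distributed. Hence $\varepsilon_t$ is a fair sign given $\tilde{\mathcal F}_{t-1}$. Define $c_t$ by

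$$\varepsilon_tc_t=\big(D_t(W_t)-D_t(W_t')\big)/2 .$$

Then $c_t$ is a function of $P_t$, so it is $\tilde{\mathcal F}_{t-1}$-measurable. Since $D_t(W_t')$ has mean zero given the sample point,

$$V:=\sum_t\mathrm Ec_t^2=\tfrac12N(\varphi)^2=\sum_t\mathrm E\,\varepsilon_tc_t\varphi(z_t). \tag{12}$$

Starting from $\tilde{\mathcal F}$, apply Lemma 2 successively with $\delta_l=2^{-l}$, $l=0,1,\dots$. This gives nested filtrations $\tilde{\mathcal F}\subseteq\mathcal G^0\subseteq\mathcal G^1\subseteq\cdots$. Let $m_t^l=\mathrm E[z_t\mid\mathcal G^l_{t-1}]$. By Pinsker's inequality, a sign with mean $\pi$ has entropy at most $\ln2-\pi^2/2$. Adding (10) over the levels $0,\dots,l$ therefore gives

$$\sum_t\mathrm E\big(\mathrm E[\varepsilon_t\mid\mathcal G^l_{t-1}]\big)^2\le2\sum_{j=0}^l(7+2j)4^jB^2\le(21+6l)\,4^lB^2 .$$

For a sequence of $\mathcal G^l_{t-1}$-measurable variables $g_t$, write $\|g\|^2=\sum_t\mathrm Ec_t^2g_t^2$. We have

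$$\sum_t\mathrm E\,\varepsilon_tc_tg_t\le2^l\sqrt{21+6l}\;B\|g\|, \tag{13}$$

$$\sum_t\mathrm E\,\varepsilon_tc_tg_t(z_t-m_t^l)\le B\|g\|. \tag{14}$$

For (13), condition on $\mathcal G^l_{t-1}$ and use the Cauchy–Schwarz inequality. For (14), condition on $\mathcal G^l_t$ and use the Cauchy–Schwarz inequality and Lemma 1.

Now consider the tangent approximations $L_t^l=\varphi(m_t^l)+\varphi'(m_t^l)(z_t-m_t^l)$. By (13) and (14),

$$\sum_t\mathrm E\,\varepsilon_tc_tL_t^0\le(\sqrt{21}+3/2)\,B\sqrt V .$$

For $l\ge1$ we have

$$L_t^l-L_t^{l-1}=Q_t^l+g_t^l\,(z_t-m_t^l),$$

where

$$Q_t^l=\varphi(m_t^l)-\varphi(m_t^{l-1})-\varphi'(m_t^{l-1})(m_t^l-m_t^{l-1}),\qquad g_t^l=\varphi'(m_t^l)-\varphi'(m_t^{l-1}).$$

Both are $\mathcal G^l_{t-1}$-measurable. Since $m_t^l-m_t^{l-1}=\mathrm E[z_t-m_t^{l-1}\mid\mathcal G^l_{t-1}]$, Jensen's inequality with (9) and (11) gives

$$\|Q^l\|\le\delta_{l-1}^2\sqrt V,\qquad\|g^l\|\le\sqrt2\,\delta_{l-1}\sqrt V .$$

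Finally, $\mathrm E|\varphi(z_t)-L_t^l|\le\delta_l^2\to0$, and $c_t$ is bounded. Applying (13) to $Q^l$ and (14) to $g^l$, we obtain from (12)

$$V\le\Big(\sqrt{21}+\tfrac32+\sum_{l\ge1}2^{-l}\big(4\sqrt{21+6l}+2\sqrt2\big)\Big)B\sqrt V .$$

By concavity, $\sum_{l\ge1}2^{-l}\sqrt{21+6l}\le\sqrt{33}$, so the coefficient is less than 32. Thus $N(\varphi)=\sqrt{2V}\le32\sqrt2\,B$. ∎

## V. GENERAL TRANSFER FUNCTIONS

For a random system, define

$$S^2=\sum_t\mathrm E\operatorname{Var}(h(z_t)\mid\mathcal F_{t-1}),\qquad R^2=\sum_t\mathrm E\operatorname{Var}(h(z_t)\mid\mathcal F_t).$$

Thus $S^2$ is the error energy of the Bayes filter, and $R^2$ is the least noise energy of any adapted observations. By the law of total variance, $S^2=R^2+N(h)^2$. The next lemma, proved in Appendix II, takes us back to the worst case.

*Lemma 3:* If every random system satisfies $S^2\le\gamma^2R^2+CX^2\mathrm E\|\boldsymbol u\|_q^2$, then $(\gamma,C)$ is achievable.

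We can now extend the bound of Theorem 1 by letting the center of the sector be a smooth curve instead of a straight line.

*Theorem 4:* Assume $h(z)=kz+\varphi(z)+\psi(z)$, where $\varphi$ is as in Theorem 3 and, for some $0\le\theta<1$,

$$|\psi(z)-\psi(z')|\le\theta\,|h(z)-h(z')|\quad\text{for all }z,z'. \tag{15}$$

Let $\Lambda=|k|+32\sqrt{2A_0A_2}$. If $\rho>\theta^2$, then $(\gamma,C)$ is achievable with

$$C=(p-1)\Lambda^2\,\frac{\gamma^2-1}{\rho-\theta^2}.$$

If $\theta=0$, then $(1,(p-1)\Lambda^2)$ is achievable.

*Proof:* A variance is half the mean squared difference of two independent copies. Hence (15) gives

$$N(\psi)^2\le\sum_t\mathrm E\operatorname{Var}(\psi(z_t)\mid\mathcal F_{t-1})\le\theta^2S^2 .$$

With Lemma 1 and Theorem 3, the triangle inequality gives $N(h)\le\Lambda B+\theta S$. If $\theta=0$, then $S^2\le R^2+\Lambda^2B^2$, and both claims follow from Lemma 3. Otherwise the Cauchy–Schwarz inequality gives

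$$S^2-R^2\le(\Lambda B+\theta S)^2\le\frac{\rho}{\rho-\theta^2}\Lambda^2B^2+\rho S^2 .$$

Solve for $S^2$ using $1-\rho=1/\gamma^2$, and apply Lemma 3. ∎

*Example 2:* For the logistic sigmoid, take $k=0$, $\psi=1/2$, $A_0=1/2$, and $A_2=1/(6\sqrt3)$. Then $\Lambda^2<100$, so $(1,100(p-1))$ is achievable. Up to the factor 100, this is the bound of [1] for a linear system.

We are ready to prove (3).

*Theorem 5:* Let $h$ be regular and $2\le p<\infty$.

1) If $h$ has no corners, the achievable gains are exactly $\gamma\ge1$.
2) If some corner has $ab=0$, no gain is achievable.
3) Otherwise the achievable gains are exactly those with $\gamma>(a+b)/(2\sqrt{ab})$ for every corner $(a,b)$.

*Proof:* Necessity is Corollary 1. For sufficiency, let $\theta<1$ be the largest value of $|b-a|/(a+b)$ over the corners, with $\theta=0$ if there are none. It is enough to find a decomposition as in Theorem 4.

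Choose a piecewise linear function $\omega:\mathbf R\to[1-\theta,1+\theta]$ with finitely many pieces, as follows.

- At a finite corner $(a,b)$, its left and right limits are $2b/(a+b)$ and $2a/(a+b)$. Elsewhere it is continuous.
- If $(a,b)=(a_\infty,b_\infty)$ is a corner, it equals $2b/(a+b)$ near $-\infty$ and $2a/(a+b)$ near $+\infty$. Otherwise it equals 1 near both ends.

Let $g(z)=\int_0^z\omega h'$. The one-sided limits of $\omega h'$ agree at every point. So $g'$ is continuous and Lipschitz on each of finitely many intervals, and hence Lipschitz on $\mathbf R$. Also $\omega(-\infty)a_\infty=\omega(+\infty)b_\infty$. Calling this value $k$, we see that $\varphi(z)=g(z)-kz$ is bounded. Finally, $\psi=h-g$ has derivative $(1-\omega)h'$ except at finitely many points, and $h'\ge0$, so (15) holds. ∎

## VI. PREDICTION

In the prediction problem, the error is measured against $y_t$ rather than the clean signal. The similarity of the two problems is the starting point of [1]. For $\gamma>1$ they are in fact equivalent.

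*Theorem 6:* Let $\gamma>1$. The pair $(\gamma,C)$ is achievable if and only if, for every $n$ and $X$, some algorithm guarantees

$$\sum_{t=1}^T(y_t-\hat y_t)^2\le\frac1{1-\rho}\sum_{t=1}^T\big(y_t-h(\boldsymbol u\cdot\boldsymbol x_t)\big)^2+\frac C\rho X^2\|\boldsymbol u\|_q^2. \tag{16}$$

*Proof:* Let $y^\circ=\hat y+\rho(y-\hat y)$. Expanding the squares shows that, for every real $Y$,

$$(Y-\hat y)^2-\gamma^2(Y-y^\circ)^2=\rho\big((y-\hat y)^2-\gamma^2(Y-y)^2\big).$$

Given $\hat y$, each of $y$ and $y^\circ$ determines the other. Passing the converted outputs to an algorithm for either problem therefore gives an algorithm for the other. ∎

Thus (3) also gives the threshold $\gamma^*(h)^2$ for the factor $1/(1-\rho)>1$ that multiplies the target's loss. For the rectifier, no factor suffices.

For the logistic sigmoid, (16) holds for all $0<\rho<1$ with $C=100(p-1)$. This is the form that Cesa-Bianchi *et al.* [16] obtained for linear prediction. If the target is known to have loss at most $L$ and norm at most $U$, tuning $\rho$ gives total square loss at most $(\sqrt L+10\sqrt{p-1}\,XU)^2$, with no logarithmic factors.

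## VII. DISCUSSION AND CONCLUSION

We have determined the achievable energy gains for every regular transfer function. Smooth saturation, which defeats the explicit update, costs no gain at all. A corner costs a fixed amount, however small the region in which it is visible. For instance, the hard clipper admits no finite gain, while any smooth rounding of its two corners admits gain one, with a constant $C$ that grows as the rounding becomes sharper.

There are two limitations. First, our lower bounds concern constants that are uniform in $n$. The construction uses a dimension exponential in the height of the tree, and we have not determined the best constants for a given $n$. Second, only the filter of Theorem 1 and Corollary 2 is efficient. The filter of Theorem 4 comes from a minimax argument, and we do not know how small a gain can be reached for the logistic sigmoid in polynomial time.

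## APPENDIX I
## PROOF OF LEMMA 2

Let $\kappa=\delta^2/48$. We define integer messages $J_1,\dots,J_T$ in turn. Let $\mathcal A_t=\sigma(\mathcal F_{t-1},J_{<t})$ and $\bar m_t=\mathrm E[z_t\mid\mathcal A_t]$. Let $I_t$ be $(z_t-\bar m_t)/\delta$ rounded toward zero.

Call an atom of $\mathcal A_t$ *active* if $\mathrm E[I_t^2\mid\mathcal A_t]\ge\kappa$ on it. Set $J_t=I_t$ on active atoms and $J_t=0$ elsewhere. Put $\mathcal G_{t-1}=\sigma(\mathcal A_t,J_t)$ and $\mathcal G_T=\sigma(\mathcal F_T,J_{\le T})$.

To prove (9), write $d=z_t-m_t$. On an active atom, $J_t$ confines $z_t$ to an interval of length at most $2\delta$. So $|d|\le2\delta$ and $\mathrm E[d^2\mid\mathcal G_{t-1}]\le\delta^2$. Since $\Gamma(d)^2\le d^4/4\le\delta^2d^2$, both bounds follow.

On an inactive atom nothing is revealed, so $m_t=\bar m_t$. Here $|d|\le\delta$ if $I_t=0$, and $|d|\le2\delta|I_t|$ otherwise. The two conditional moments are therefore at most $\delta^2+4\delta^2\kappa\le2\delta^2$ and $\delta^4/4+36\delta^2\kappa=\delta^4$.

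We turn to (10). If $J_t=j\ne0$, then $z_t-\bar m_t$ has the sign of $j$ and magnitude at least $\delta|j|$ throughout that atom of $\mathcal G_{t-1}$. Thus $|m_t-\bar m_t|\ge\delta|J_t|$. Lemma 1 with $\mathcal A_t'=\mathcal G_{t-1}$ gives

$$\sum_t\mathrm EJ_t^2\le B^2/\delta^2 .$$

On an active atom, bound the entropy of $J_t$ by its cross entropy with the distribution $\frac{1-\kappa}{1+\kappa}\kappa^{|j|}$ on the integers. This is

$$\ln\frac{1+\kappa}{1-\kappa}+\mathrm E\big[|J_t|\mid\mathcal A_t\big]\ln\frac1\kappa\le\Big(3+\ln\frac1\kappa\Big)\mathrm E[J_t^2\mid\mathcal A_t],$$

because the first term is at most $3\kappa$ and the atom is active. On inactive atoms the entropy is zero. As $3+\ln48<7$, we get

$$\sum_tH(J_t\mid\mathcal A_t)\le(7+\ln\delta^{-2})B^2/\delta^2. \tag{17}$$

The $t$th term $i_t$ of (10) is the mutual information of $\varepsilon_t$ and $J_{\le t}$ given $\mathcal F_{t-1}$. Since $\varepsilon_t$ is $\mathcal F_t$-measurable, the chain rule gives

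$$H(J_{\le t}\mid\mathcal F_t)\le H(J_{\le t}\mid\mathcal F_{t-1},\varepsilon_t)=H(J_{<t}\mid\mathcal F_{t-1})+H(J_t\mid\mathcal A_t)-i_t .$$

Summing over $t$ yields $\sum_ti_t\le\sum_tH(J_t\mid\mathcal A_t)$, and (17) completes the proof. ∎

## APPENDIX II
## PROOF OF LEMMA 3

Fix $n$ and $X$. A filter assigns a number to each history $\chi=(\boldsymbol x_1,y_1,\dots,y_{t-1},\boldsymbol x_t)$. A *scenario* is a target together with a finite data sequence. Its *excess* is the left side of (2) minus the right side. The excess is a continuous convex function of finitely many values of the filter.

First consider finitely many scenarios, with a prior on them. Pad them to a common length $T$ with trials $(\boldsymbol 0,h(0))$. This adds no noise and cannot decrease the excess. Let $\mathcal F_{t-1}=\sigma(\boldsymbol x_1,y_1,\dots,\boldsymbol x_t)$, and let $\mathcal F_T$ be generated by all the data.

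The filter $\hat y_t=\mathrm E[h(z_t)\mid\mathcal F_{t-1}]$ has expected error energy $S^2$. The expected noise energy is at least $R^2$, since $y_t$ is $\mathcal F_t$-measurable. By hypothesis, the expected excess is at most zero. Give this filter the value $h(0)$ on histories of probability zero. Its values then lie in a compact interval that does not depend on the prior. The minimax theorem for continuous convex–concave functions on compact convex sets now gives one filter whose excess is at most zero in each of the scenarios.

To handle all scenarios at once, associate with each history $\chi$ the scenario that has target $\boldsymbol 0$ and data $\chi$ followed by $y_t=h(0)$. Nonpositive excess in this scenario confines the value at $\chi$ to the compact interval

$$K_\chi=\Big\{\hat y:\ (\hat y-h(0))^2\le\gamma^2\sum_{i<t}(y_i-h(0))^2\Big\}.$$

Given finitely many scenarios, add the associated scenarios of all histories occurring in them. Take a filter that works for this enlarged finite set, and give it the value $h(0)$ on all other histories. This filter lies in $\prod_\chi K_\chi$, which is compact by Tychonoff's theorem.

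The closed subsets of this product defined by the individual scenarios thus have the finite intersection property. Any filter in their common intersection satisfies (2) in every scenario. ∎
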